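# THE EFFICIENCY OF A KERNEL WHEN THE DENSITY IS ONLY ASSUMED TO BE SQUARE INTEGRABLE

Claude

*Autonomous unpublished manuscript*

## Summary

Van Eeden [17] found that the ranking of kernels by asymptotic mean integrated squared error (MISE) changes when the density has a jump. We study how far the efficiency of a kernel can fall when the density is an arbitrary square integrable one. All kernels are square integrable probability densities, and the kernel being assessed has mean zero and finite covariance.

Relative to all kernels with convex level sets, the efficiency of a kernel with a suitable bandwidth matrix is at least an absolute constant times its classical efficiency for smooth densities. This holds for every such density, every sample size and every dimension. In particular, every centred log-concave kernel is efficient in this class up to an absolute constant. The proof uses the solution of Bourgain's slicing problem, and the conclusion in turn implies that solution.

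In two settings the least asymptotic efficiency is found exactly. On the line, the efficiency of the double exponential kernel relative to all symmetric log-concave kernels is never below its classical value $(72/125)^{2/5}\approx .802$. In dimension $d\ge2$, relative to all elliptically symmetric kernels, a smooth density is least favourable for every spherical kernel whose classical efficiency is at most an explicit number $\theta_d=1-32d^{-2}+O(d^{-3})$. This covers the normal kernel for $d\ge10$. In the same class, the efficiency of the Epanechnikov kernel is at least $\theta_d$ at every square integrable density.

*Key words and phrases:* Density estimation, mean integrated squared error, kernel efficiency, least favourable density, isotropic constant.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$ on $\mathbb R^d$. By a *kernel* we mean a square integrable probability density $K$. Write $\|\cdot\|$ for the $L^2$ norm and put

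$$\mathrm{MISE}_n(K,f)=E\Big\|\frac1n\sum_{i=1}^nK(\cdot-X_i)-f\Big\|^2. \tag{1.1}$$

The bandwidth is part of $K$. A kernel $w$ used with an invertible bandwidth matrix $H$ is written $w_H(x)=|\det H|^{-1}w(H^{-1}x)$.

The common advice that the shape of the kernel matters little rests on the asymptotic efficiencies computed by Epanechnikov [6] for smooth $f$. Van Eeden [17] asked whether these results survive without smoothness. She showed that the double exponential kernel, which has efficiency .802 at smooth densities and is the worst in her table, becomes optimal when $f$ has a jump.

Further types of singularity were treated by Swanepoel [16] and by Cline and Hart [5], and regularly varying characteristic functions by Cline [4]. Kabgani and Lotfian [9] recover the classical comparison under weak differentiability. Each of these results concerns a specified type of density. The same is true of the exact calculations of Marron and Wand [13] and the finite-sample bounds of Hjort and Ushakov [7].

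In this paper the efficiency is bounded below over *all* square integrable densities. The model for such a statement is the bound .864 of Hodges and Lehmann [8] for the efficiency of the Wilcoxon test. We start from the Fourier form of the MISE, due to Watson and Leadbetter [19] and used by Cline [3] to compare kernels. For two given kernels with mean zero and finite covariance, this form easily yields some bound depending on the two kernels and on $d$. The bounds obtained here are uniform over large classes of competing kernels, and they are either free of the dimension or explicit and in many cases exact. We know of no earlier bounds of either kind. As with the canonical kernels of Marron and Nolan [12], the bandwidth that matches one kernel to another depends on neither $f$ nor $n$.

The conditions on the kernels and three preliminary lemmas are in Section 2. The theorems are stated in Section 3 and proved in Section 4.

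## 2. The conditions on $w$ and $K$

The kernel $w$ whose efficiency is assessed will satisfy the following condition.

**Condition A.** *The kernel $w$ has mean zero and a finite covariance matrix.*

The competing kernel $K$ will range over one of three classes.

**Condition B.**

1. $K\in\mathcal U$ *if the set $\{K>s\}$ is convex for every $s>0$.*
2. $K\in\mathcal S$ *if $d\ge2$ and $K=V_H$ for some spherically symmetric kernel $V$ and some $H$.*
3. $K\in\mathcal L$ *if $d=1$ and $K$ is even and log-concave.*

Let $w_0$ be the Epanechnikov kernel with identity covariance, which is proportional to $(d+4-|x|^2)_+$. Define

$$Q(w)=\|w\|^2(\det\operatorname{Cov}w)^{1/2},\qquad e_0(w)=\{Q(w_0)/Q(w)\}^{4/(d+4)}. \tag{2.1}$$

Then $Q(w_H)=Q(w)$, and $e_0(w)\le1$ is the classical efficiency of $w$. For a class $\mathcal K$ of kernels put

$$e(w,f,\mathcal K)=\liminf_{n\to\infty}\frac{\inf_{K\in\mathcal K}\mathrm{MISE}_n(K,f)}{\inf_H\mathrm{MISE}_n(w_H,f)},\qquad e(w,\mathcal K)=\inf_fe(w,f,\mathcal K). \tag{2.2}$$

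The last infimum is over all square integrable densities. We call $e(w,\mathcal K)$ the *guaranteed efficiency* of $w$.

Characteristic functions are denoted by a hat. It is convenient to use

$$M_n(K,f)=\mathrm{MISE}_n(K,f)+\|f\|^2/n.$$

**LEMMA 2.1.** *Let $W$ and $K$ be kernels and let $\kappa\ge1$. If*

$$\|W\|\le\kappa\|K\|\quad\text{and}\quad|1-\hat W(t)|\le\kappa\operatorname{Re}\{1-\hat K(t)\}\ \text{ for all }t, \tag{2.3}$$

*then $M_n(W,f)\le\kappa^2M_n(K,f)$ for all $f$ and $n$.*

**PROOF.** By Plancherel's theorem,

$$\mathrm{MISE}_n(K,f)=(2\pi)^{-d}\int\Big\{|1-\hat K|^2|\hat f|^2+\frac1n|\hat K|^2(1-|\hat f|^2)\Big\}. \tag{2.4}$$

The two terms are the integrated squared bias and the integrated variance. Since $1-|z|^2=2\operatorname{Re}(1-z)-|1-z|^2$,

$$M_n(K,f)=\frac{\|K\|^2}n+(2\pi)^{-d}\int\Big\{\frac{n-1}n|1-\hat K|^2+\frac2n\operatorname{Re}(1-\hat K)\Big\}|\hat f|^2.$$

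Compare the expressions for $W$ and $K$ term by term. ∎

The next lemma shows that the added term $\|f\|^2/n$ is harmless.

**LEMMA 2.2.** (a) *For all $K$, $f$, $n$ and $d$, $M_n(K,f)\le6\,\mathrm{MISE}_n(K,f)$.*

(b) *For each $f$, $n\inf_K\mathrm{MISE}_n(K,f)\to\infty$, the infimum being over all kernels.*

**PROOF.** (a) By (2.4),

$$n\,\mathrm{MISE}_n\ge\mathrm{MISE}_1=(2\pi)^{-d}\int\Big\{\big|\hat K-|\hat f|^2\big|^2+|\hat f|^2-|\hat f|^4\Big\}.$$

The sharp Hausdorff–Young inequality (Beckner [2]) and Hölder's inequality give

$$(2\pi)^{-d}\int|\hat f|^4\le\Big(\frac4{3\sqrt3}\Big)^d\Big(\int f^{4/3}\Big)^3\le\frac45\|f\|^2.$$

Hence $n\,\mathrm{MISE}_n\ge\|f\|^2/5$.

(b) Suppose that $n\,\mathrm{MISE}_n(K_n,f)$ is bounded along a subsequence. By (2.4), $\|K_n\|$ is then bounded, and $\int_B\operatorname{Re}(1-\hat K_n)\to0$ for a small ball $B$ about the origin. The inequality $\operatorname{Re}\{1-\hat K_n(2t)\}\le4\operatorname{Re}\{1-\hat K_n(t)\}$ extends this convergence to every ball. It follows that $\|K_n\|\to\infty$, a contradiction. ∎

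The following lemma is the classical calculation, with the infimum taken over all bandwidth matrices.

**LEMMA 2.3.** *If $w$ satisfies Condition A, $f$ is the standard normal density and $\mathcal K$ is $\mathcal U$, $\mathcal S$ or $\mathcal L$, then $e(w,f,\mathcal K)\le e_0(w)$.*

**PROOF.** We may assume $\operatorname{Cov}w=I$. The function $|1-\hat w|$ is bounded away from zero outside each neighbourhood of the origin. So the squared bias of $w_H$ can tend to zero only if $H\to0$.

Let $J(H)=\frac14(2\pi)^{-d}\int|H^Tt|^4|\hat f(t)|^2dt$, which is of the order of the fourth power of the norm of $H$. We have $|1-\hat w(u)|\le|u|^2/2$, with asymptotic equality as $u\to0$. By dominated convergence, the squared bias is $J(H)(1+o(1))$ as $H\to0$. The variance is $Q(w)/(n|\det H|)+O(1/n)$, uniformly in $H$. By homogeneity,

$$\inf_H\mathrm{MISE}_n(w_H,f)\sim c_d\{Q(w)/n\}^{4/(d+4)},$$

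where $c_d>0$ does not depend on $w$. Apply this to $w$ and to $w_0$, and note that every $(w_0)_H$ belongs to $\mathcal K$. ∎

Some examples illustrate Condition B.

1. The six kernels in Table 1 of [17] (Epanechnikov, cosine, triangular, normal, uniform and double exponential) belong to $\mathcal L$. So do the biweight, triweight and logistic kernels.
2. The class $\mathcal U$ contains all products of these kernels, all uniform densities on convex bodies, and all kernels that are nonincreasing functions of a norm. Its members need not be symmetric or bounded, and need have no moments. For $d=1$ it consists of all unimodal kernels.
3. The members of $\mathcal S$ need not be unimodal.

## 3. The main results

The first theorem shows that the classical efficiency determines the guaranteed efficiency up to an absolute factor.

**THEOREM 3.1.** *There are absolute constants $C$ and $C'$ such that the following hold in every dimension $d\ge1$.*

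(a) *If $w$ satisfies Condition A and $K\in\mathcal U$, there is a matrix $H$, depending only on $w$ and $K$, such that*

$$\mathrm{MISE}_n(w_H,f)\le\frac C{e_0(w)}\,\mathrm{MISE}_n(K,f) \tag{3.1}$$

*for every square integrable density $f$ and every $n\ge1$. Moreover,*

$$e_0(w)/C\le e(w,\mathcal U)\le e_0(w). \tag{3.2}$$

(b) *If $w$ is log-concave with mean zero, the factor in (3.1) can be replaced by $C'$.*

The proof uses the slicing theorem of Klartag and Lehec [11] in the following form. There is an absolute constant $L\ge1$ such that every log-concave density $p$ on $\mathbb R^d$ satisfies

$$(\sup p)(\det\operatorname{Cov}p)^{1/2}\le L^d. \tag{3.3}$$

The passage from convex bodies to log-concave densities is due to Ball [1] and Klartag [10].

A tool of this strength is needed for part (b). If $w$ is uniform on a centred convex body, then $Q(w)^{1/d}$ is the isotropic constant of the body. Part (b) and Lemma 2.3 give $e_0(w)\ge1/C'$. Since $Q(w_0)\le1$, this yields $Q(w)^{1/d}\le C'^{5/4}$, which is the affirmative answer to Bourgain's slicing problem.

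We turn to exact constants. For $d\ge2$ let

$$\Omega_d(r)=\Gamma(d/2)(2/r)^{d/2-1}J_{d/2-1}(r),$$

so that $\Omega_d(|t|)$ is the characteristic function of the uniform distribution on the unit sphere. Put

$$\eta_d=-\min_r\Omega_d(r),\qquad\theta_d=\Big\{\frac{d(d+8)}{(d+4)^2}\cdot\frac{1-\eta_d}{1+\eta_d}\Big\}^2. \tag{3.4}$$

**THEOREM 3.2.** *Let $d\ge2$, and let $w$ be spherically symmetric and satisfy Condition A. For each $K\in\mathcal S$ there is a matrix $H$, scalar if $K$ is spherically symmetric, such that for all $f$ and $n$*

$$M_n(w_H,f)\le\frac{M_n(K,f)}{\min\{e_0(w),\theta_d\}}. \tag{3.5}$$

*Consequently:*

(a) $e(w,\mathcal S)=e_0(w)$ *whenever* $e_0(w)\le\theta_d$;

(b) $e(w_0,\mathcal S)\ge\theta_d$, *and* $\theta_d=1-32d^{-2}+O(d^{-3})$;

(c) *for the normal kernel and $d\ge10$,*

$$e(w,\mathcal S)=\frac4{s^2}\Big\{\frac{\Gamma(s+1)}2\Big\}^{2/s},\qquad s=\frac{d+4}2,$$

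*which tends to $4/e^2$ as $d\to\infty$.*

By [17], no kernel on the line is optimal both at smooth densities and at densities with jumps. Part (b) shows that, within $\mathcal S$, this conflict disappears as the dimension grows: a single kernel is nearly optimal at all densities.

When the risk is maximized over a class with no preferred direction, the restriction on the shape of $K$ can be dropped.

**COROLLARY 3.1.** *Let $d$ and $w$ be as in Theorem 3.2, and let $K$ be any kernel. There is an $h>0$ such that, for every $n$ and every class $\mathcal F$ of square integrable densities that is invariant under orthogonal transformations,*

$$\sup_{f\in\mathcal F}M_n(w_{hI},f)\le\frac{\sup_{f\in\mathcal F}M_n(K,f)}{\min\{e_0(w),\theta_d\}}.$$

The next theorem shows that the lowest entry in van Eeden's table is a lower bound for the double exponential kernel at every density, as long as the competitors belong to $\mathcal L$.

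**THEOREM 3.3.** *Let $d=1$ and $w(x)=\frac12e^{-|x|}$, so that $e_0(w)=(72/125)^{2/5}$. For $K\in\mathcal L$ put $h=e_0(w)/(4\|K\|^2)$. Then for all $f$ and $n$*

$$M_n(w_h,f)\le M_n(K,f)/e_0(w). \tag{3.6}$$

*Consequently $e(w,\mathcal L)=(72/125)^{2/5}\approx.802$.*

For a bound at each individual density, some restriction on the competing kernels is necessary.

**PROPOSITION 3.1.** *Let $d=1$ and let $\mathcal K$ be the class of all even kernels. There is a bounded continuous density $f$ such that $e(w,f,\mathcal K)=0$ for every kernel $w$.*

The constants in Theorem 3.1 depend on $L$ and are not given numerically. The number $\theta_d$ is small in low dimensions, and we have not determined the exact guaranteed efficiency of the normal kernel for $d\le9$. Table 1 lists some values given by Theorem 3.2 and Lemma 2.3.

**Table 1.** Guaranteed efficiencies $e(w,\mathcal S)$

| $w$ | $d=10$ | $d=20$ | $d=50$ |
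|---|---|---|---|
| Epanechnikov | at least .791 | at least .940 | at least .989 |
| uniform on a ball | .791 to .936 | .940 to .957 | .979 |
| normal | .765 | .692 | .622 |

## 4. Proofs of the theorems in Section 3

In view of Lemma 2.1, we need lower bounds for $\operatorname{Re}(1-\hat K)$ in terms of $\|K\|$. Lemmas 4.2, 4.3 and 4.4 give these for $\mathcal S$, $\mathcal L$ and $\mathcal U$. We first extend Epanechnikov's inequality from the second moment to all nondecreasing concave functions of the squared radius.

**LEMMA 4.1.** *Let $X$ have a density $K$ with $\|K\|=\|w_0\|$, and put $Z=|X|^2/d$. Let $a_0=(d+4)/d$, and let $Z^*$ have distribution function $(z/a_0)^{d/4}$ on $[0,a_0]$. Then $Eg(Z)\ge Eg(Z^*)$ for every nondecreasing concave Lipschitz function $g$ on $[0,\infty)$. Also*

$$EZ^*=1,\qquad E(Z^*)^2=\beta_d:=\frac{(d+4)^2}{d(d+8)}.$$

**PROOF.** Put $q_a(x)=(a-|x|^2/d)_+$. By scaling, $\|q_a\|=(a/a_0)^{1+d/4}\|q_{a_0}\|$. Since $w_0$ is proportional to $q_{a_0}$,

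$$\|w_0\|\,\|q_{a_0}\|=\int w_0q_{a_0}=a_0-1=4/d.$$

For $a\le a_0$ the Cauchy–Schwarz inequality therefore gives

$$E(a-Z)_+\le\frac4d\Big(\frac a{a_0}\Big)^{1+d/4}=E(a-Z^*)_+.$$

Thus $E\min(Z,a)\ge E\min(Z^*,a)$ for $a\le a_0$. The same holds for $a>a_0$, because the right side is then constant in $a$. The function $g-g(0)$ is a positive mixture of the functions $\min(\cdot,a)$, $0<a\le\infty$, which proves the inequality. The moments follow by integration. ∎

Now let $d\ge2$. We use the standard facts (Watson [18]) that $\Omega_d'(r)=-(r/d)\Omega_{d+2}(r)$, and that the positive zeros of $\Omega_d$ and $\Omega_{d+2}$ interlace, with $\Omega_d$ vanishing first. Let $j$ be the first positive zero of $\Omega_{d+2}$. The equation $\Omega_d''+(d-1)\Omega_d'/r+\Omega_d=0$ shows that $\Omega_d^2+\Omega_d'^2$ is decreasing. Hence

$$\Omega_d(j)=-\eta_d,\qquad|\Omega_d(r)|\le\eta_d<1\quad(r\ge j). \tag{4.1}$$

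Define

$$G(y)=\Omega_d(\sqrt{2dy}),\qquad y_*=\frac{j^2}{2d},\qquad\psi(y)=1-G(\min(y,y_*)),\qquad\chi(y)=\frac{\psi(y)}y,$$

with $\chi(0)=1$.

**LEMMA 4.2.** *The function $\chi$ is nonincreasing. With $x=|t|^2/2$, the following hold for spherically symmetric kernels $W$ and $K$.*

(a) *If $\operatorname{Cov}W=\kappa I$, then $0\le1-\hat W(t)\le\kappa x\,\chi(\kappa x)$.*

(b) *If $\|K\|=\|w_0\|$, then $1-\hat K(t)\ge x\,\chi(\theta_d^{-1/2}x)$.*

**PROOF.** The functions $-G'$, $G''$ and $-G'''$ are positive multiples of $\Omega_{d+2}$, $\Omega_{d+4}$ and $\Omega_{d+6}$, evaluated at $\sqrt{2dy}$. They are nonnegative on $[0,y_*]$, and $G'(y_*)=0$. So $\psi'$ is nonnegative, nonincreasing and convex on $[0,\infty)$. It follows that $\psi$ is nondecreasing and concave, and that $\chi(y)=\int_0^1\psi'(uy)\,du$ is nonincreasing and convex.

Put $\rho=(1+\eta_d)/(1-\eta_d)$. Then

$$\psi(\rho y)/\rho\le1-G(y)\le\psi(y),\qquad y\ge0. \tag{4.2}$$

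For $y\le y_*$ this follows from the concavity of $\psi$. For $y>y_*$ the outer terms are $1-\eta_d$ and $1+\eta_d$, and (4.1) applies.

A spherically symmetric $X$ has characteristic function $EG(xZ)$, where $Z=|X|^2/d$. Part (a) follows from (4.2) and Jensen's inequality. For (b), Lemma 4.1 and (4.2) give

$$1-\hat K(t)\ge\rho^{-1}E\psi(\rho xZ^*)=x\,E\{Z^*\chi(\rho xZ^*)\}\ge x\,\chi(\rho\beta_dx).$$

The last step is Jensen's inequality for the law of $Z^*$ weighted by $Z^*$. Finally, $\rho\beta_d=\theta_d^{-1/2}$. ∎

**LEMMA 4.3.** *If $K\in\mathcal L$ and $\tau=|t|/\|K\|^2$, then*

$$1-\hat K(t)\ge\frac{9\tau^2}{250+10\tau^2}. \tag{4.3}$$

**PROOF.** The assertion is that $\hat K(t)\le B(\tau):=(250+\tau^2)/(250+10\tau^2)$. It is invariant under rescaling of $K$, and we may take $t>0$. Since $K$ is nonincreasing on $[0,\infty)$ and $\int_{\pi/2}^y\cos u\,du\le0$ for all $y\ge\pi/2$,

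$$\hat K(t)\le\int_{|tu|\le\pi/2}K(u)\cos(tu)\,du. \tag{4.4}$$

*Case 1: $\tau\le\sqrt{15}$.* Rescale so that $\|K\|^2=\|w_0\|^2=3/(5\sqrt5)$. Then $x=t^2/2=9\tau^2/250\le27/50$, and the right side of (4.3) is $x/(1+10x/9)$.

The function $g(y)=1-\cos\min(\sqrt{2y},\pi/2)$ is nondecreasing and concave, and $g(y)\ge y-y^2/4$. By (4.4) and Lemma 4.1, with $\beta_1=25/9$,

$$1-\hat K(t)\ge Eg(xZ^*)\ge x-\tfrac{25}{36}x^2.$$

This is at least $x/(1+10x/9)$ when $x\le27/50$.

*Case 2: $\sqrt{15}\le\tau\le9/2$.* By (4.4) and the Cauchy–Schwarz inequality, $\hat K(t)\le\{\pi/(2\tau)\}^{1/2}$. On this interval

$$\frac{d\log\{\tau B(\tau)^2\}}{d\log\tau}=1+\frac{4\tau^2}{250+\tau^2}-\frac{4\tau^2}{25+\tau^2}\le1+0.3-1.5<0.$$

At $\tau=9/2$ we have $\tau B(\tau)^2>1.6>\pi/2$, which settles this case.

*Case 3: $\tau\ge9/2$.* The polynomial $3\tau^3-80\tau^2+750\tau-2000$ is increasing and is positive at $9/2$. Hence $\tau B(\tau)\ge8/3$, and it suffices to show that $\tau\hat K(t)\le8/3$.

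Rescale so that $t=1$. On $[0,\infty)$ put $S=K/K(0)$ and

$$m=\int_0^\infty S,\qquad k=\frac1m\int_0^\infty S^2,\qquad N=\int_0^\infty S(y)\cos y\,dy.$$

Then $\tau=2m/k$ and $\hat K(1)=N/m$. We must show that $N/k\le4/3$.

We compare the probability measure $\mu=-dS$ with its equilibrium distribution $m^{-1}S(y)\,dy$, a device familiar from exponential approximation (see Peköz and Röllin [14]). By log-concavity, $S(y)=\exp(-\int_0^yr)$ on an interval $[0,b)$, with $r$ nonnegative and nondecreasing, and $S=0$ beyond $b\le\infty$.

The signed measure $\nu=m^{-1}S\,dy-\mu$ has total mass zero. It has density $S(m^{-1}-r)$ on $(0,b)$, and possibly a negative atom at $b$. Thus its positive part has a nonincreasing density bounded by $1/m$. Let $\Delta$ be the common mass of its positive and negative parts.

Put $u=m^{-1}\int_y^\infty S$. For $y<b$ we have $\nu[0,y]=S(y)-u$. As a function of $u\in(0,1]$ this has derivative $mr(y)-1$, so it is concave. It is nonnegative at both ends, its supremum is $\Delta$, and its integral is $k-\frac12$. Therefore

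$$0\le\Delta\le2k-1. \tag{4.5}$$

Integration by parts gives $\int\sin y\,d\mu=N$ and $\int\cos y\,d\mu=1-\int S(y)\sin y\,dy$. Hence

$$\int(\cos y-m\sin y)\,d\nu=\frac{1+m^2}mN-1.$$

For all $z$ we have $\int_0^z(\cos y-m\sin y)\,dy\le\sqrt{1+m^2}-m$. So the positive part of $\nu$ contributes at most $(\sqrt{1+m^2}-m)/m$ to the left side. The negative part contributes at most $\Delta\sqrt{1+m^2}$. Together with (4.5), this gives

$$N\le\frac{1+m(2k-1)}{\sqrt{1+m^2}}. \tag{4.6}$$

If $k\ge3/4$, then $N/k\le4/3$ because $N\le1$. Let $1/2\le k\le3/4$. The right side of (4.6) decreases in $m$ for $m\ge2k-1$, and $m=\tau k/2\ge9k/4$. Using $\sqrt{1+z^2}\ge(20+21z)/29$, we obtain

$$\frac Nk\le\frac{k^{-1}+9k/2-9/4}{(20+189k/4)/29}.$$

The numerator is convex and the denominator is linear, so it is enough to check the bound $4/3$ at the endpoints. The ratio is less than $1.33$ at $k=1/2$ and less than $1.29$ at $k=3/4$. ∎

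The level sets of a kernel in $\mathcal U$ may have quite different shapes. The next lemma finds a single ellipsoid that represents them. The matrix used is the log-determinant barycentre (see Sra [15]) of the covariance matrices of the outer level sets.

**LEMMA 4.4.** *There are absolute constants $c>0$ and $D\ge1$ with the following property. For each $K\in\mathcal U$ there is a positive definite matrix $\Sigma$ such that*

$$(\det\Sigma)^{-1/2}\le4D^{d/2}\|K\|^2,\qquad\operatorname{Re}\{1-\hat K(t)\}\ge c\min(1,t^T\Sigma t)\ \text{ for all }t. \tag{4.7}$$

**PROOF.** *Step 1.* Let $Y$ be a real log-concave variable with variance $\sigma^2$, and let $Y'$ be an independent copy. The density of $Y-Y'$ belongs to $\mathcal L$, and by (3.3) its squared norm is at most $L/(\sqrt2\sigma)$. Lemma 4.3 at $t=1$ gives an absolute $c_1>0$ such that

$$1-E\cos Y\ge\tfrac12\big(1-|Ee^{iY}|^2\big)\ge c_1\frac{\sigma^2}{1+\sigma^2}. \tag{4.8}$$

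*Step 2.* Let $C_s=\{K>s\}$, and write $|C_s|$ for its volume. Then $K$ is the mixture of the uniform densities on the sets $C_s$, with mixing probability $\pi(ds)=|C_s|\,ds$. Let $\Gamma_s$ be the covariance matrix of the uniform density on $C_s$.

Let $s_0$ be a median of $\pi$, and write $C_*$ and $\Gamma_*$ for $C_{s_0}$ and $\Gamma_{s_0}$. Since $\int_{C_*}K\ge\int(K-s_0)_+=\frac12$, the Cauchy–Schwarz inequality gives $\|K\|^2\ge1/(4|C_*|)$. The normal law maximizes entropy for a given covariance, so

$$|C_s|\le(2\pi e)^{d/2}(\det\Gamma_s)^{1/2}. \tag{4.9}$$

In particular,

$$(\det\Gamma_*)^{-1/2}\le4(2\pi e)^{d/2}\|K\|^2. \tag{4.10}$$

Let $0<s\le s_0$. The convolution of the uniform densities on $C_*$ and $C_s$ is log-concave and has covariance $\Gamma_*+\Gamma_s$. It is carried by $C_*+C_s\subset2C_s$, so its supremum is at least $2^{-d}/|C_s|$. By (3.3) and (4.9),

$$\det(\Gamma_*+\Gamma_s)\le A^d\det\Gamma_s,\qquad A=8\pi eL^2. \tag{4.11}$$

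*Step 3.* Let $E_s$ denote expectation under $\pi$ conditioned on $s\le s_0$. For positive definite $\Sigma$ put

$$\Phi(\Sigma)=\log\det\Sigma-2E_s\log\frac{\det(\Sigma+\Gamma_s)}{\det\Gamma_s}.$$

The logarithm under $E_s$ is nonnegative. By (4.11) it is bounded uniformly in $s$ when $\Sigma$ stays bounded. Thus $\Phi$ is finite and continuous.

Choose $R$ such that $\Gamma_s\le RI$ with conditional probability at least $3/4$. In terms of the eigenvalues $\sigma_i$ of $\Sigma$,

$$\Phi(\Sigma)\le\sum_i\Big\{\log\sigma_i-\tfrac32\log(1+\sigma_i/R)\Big\}.$$

The right side tends to $-\infty$ if an eigenvalue tends to $0$ or $\infty$. So $\Phi$ has a maximizer, which we now call $\Sigma$. By (4.11),

$$\log\det\Sigma\ge\Phi(\Sigma)\ge\Phi(\Gamma_*)\ge\log\det\Gamma_*-2d\log A.$$

With (4.10), this proves the first inequality of (4.7) for $D=2\pi eA^2$.

*Step 4.* Since $(\Sigma+\Gamma_s)^{-1}\le\Sigma^{-1}$, we may differentiate under $E_s$. At the maximum,

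$$E_s(\Sigma+\Gamma_s)^{-1}=\tfrac12\Sigma^{-1}.$$

Suppose that $t^T\Sigma t=1$. The Cauchy–Schwarz inequality gives

$$1\le\{t^T(\Sigma+\Gamma_s)t\}\,\{t^T\Sigma(\Sigma+\Gamma_s)^{-1}\Sigma t\},$$

and hence $E_s(1+t^T\Gamma_st)^{-1}\le\frac12$. For $y,z\ge0$ we have $yz/(1+yz)\ge\min(1,y)\,z/(1+z)$. It follows that for every $t$

$$E_s\frac{t^T\Gamma_st}{1+t^T\Gamma_st}\ge\tfrac12\min(1,t^T\Sigma t).$$

Linear functionals of a uniform point in $C_s$ are log-concave. Apply (4.8) to the components with $s\le s_0$, which have total weight $\frac12$. The other components make a nonnegative contribution to $\operatorname{Re}(1-\hat K)$. This proves the second inequality of (4.7) with $c=c_1/4$. ∎

In the remaining proofs we write $\kappa_w=e_0(w)^{-1/2}\ge1$, so that

$$Q(w)=\kappa_w^{2+d/2}\|w_0\|^2. \tag{4.12}$$

**PROOF OF THEOREM 3.1.** (a) Take $\Sigma$ from Lemma 4.4 and choose $H$ so that $\operatorname{Cov}w_H=D\kappa_w\Sigma$. Comparison with the normal kernel gives $\|w_0\|^2\le(4\pi)^{-d/2}\le1$. By (4.12) and (4.7),

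$$\|w_H\|^2=Q(w)(D\kappa_w)^{-d/2}(\det\Sigma)^{-1/2}\le4\kappa_w^2\|K\|^2.$$

Since $w_H$ has mean zero,

$$|1-\hat w_H(t)|\le\min\big(2,\tfrac12D\kappa_w\,t^T\Sigma t\big)\le\frac{2D\kappa_w}c\operatorname{Re}\{1-\hat K(t)\}.$$

Thus (2.3) holds with $\kappa$ equal to an absolute multiple of $\kappa_w$. Lemmas 2.1 and 2.2(a) give (3.1), and with it the first inequality of (3.2). The second inequality follows from Lemma 2.3.

(b) By (3.3), $Q(w)\le L^d$. By Jensen's inequality, $-\log\|w_0\|^2$ is at most the entropy of $w_0$, so $Q(w_0)\ge(2\pi e)^{-d/2}$. Hence $e_0(w)\ge(2\pi eL^2)^{-2}$. ∎

**PROOF OF THEOREM 3.2.** Condition (2.3) is preserved when the same linear map is applied to both kernels. We may therefore assume that $K$ is spherically symmetric with $\|K\|=\|w_0\|$.

Put $\kappa=\max(\kappa_w,\theta_d^{-1/2})$, and let $W$ be $w$ rescaled to have covariance $\kappa I$. By (4.12),

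$$\|W\|^2=Q(w)\kappa^{-d/2}\le\kappa^2\|K\|^2.$$

By Lemma 4.2,

$$0\le1-\hat W(t)\le\kappa x\,\chi(\kappa x)\le\kappa x\,\chi(\theta_d^{-1/2}x)\le\kappa\{1-\hat K(t)\}.$$

Lemma 2.1 now gives (3.5). By Lemmas 2.2(b) and 2.3,

$$\min\{e_0(w),\theta_d\}\le e(w,\mathcal S)\le e_0(w).$$

This proves (a) and the inequality in (b). The bounds $|J_{d/2-1}|\le1$ and $j>d/2$ (see [18]) give $\eta_d\le\Gamma(d/2)(4/d)^{d/2-1}$, which is exponentially small. The expansion of $\theta_d$ follows.

For (c), direct integration gives

$$\|w_0\|^2=\frac{2(d+2)\Gamma(1+d/2)}{\pi^{d/2}(d+4)^{1+d/2}},\qquad Q(w)=(4\pi)^{-d/2}.$$

So $e_0(w)$ is the expression in (c). Stirling's formula gives its limit and the bound

$$e_0(w)\le4e^{-2}(\pi s/2)^{1/s}\exp\{1/(6s^2)\}.$$

The right side decreases for $s\ge2$ and is less than $.77$ at $s=7$, that is, at $d=10$.

Projecting the sphere of $\mathbb R^{d+1}$ onto $\mathbb R^d$ shows that $\Omega_{d+1}$ is a scale mixture of $\Omega_d$. Hence $\eta_d$ is nonincreasing and $\theta_d$ is increasing. The minimum of $\Omega_{10}(r)=384J_4(r)/r^4$ is attained at $j=8.771\ldots$ and equals $-.0159\ldots$, so $\theta_{10}>.79$. Thus (a) applies for all $d\ge10$. ∎

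**PROOF OF COROLLARY 3.1.** Let $\bar K$ be the average of $K_O$ over the orthogonal matrices $O$. It is a spherically symmetric kernel. The function $M_n(\cdot,f)$ is convex, and $M_n(K_O,f)=M_n(K,f_{O^{-1}})$. Hence

$$M_n(\bar K,f)\le\sup_{g\in\mathcal F}M_n(K,g),\qquad f\in\mathcal F.$$

Apply (3.5) to $\bar K$. ∎

**PROOF OF THEOREM 3.3.** Rescale so that $\|K\|=\|w_0\|$, and put $x=t^2/2$. The choice of $h$ gives $\|w_h\|^2=1/(4h)=\kappa_w^2\|K\|^2$. By (4.12), $w_h$ has variance $\kappa_w$. Since $e_0(w)<.81$, we have $\kappa_w>10/9$, and Lemma 4.3 gives

$$1-\hat w_h(t)=\frac{\kappa_wx}{1+\kappa_wx}\le\frac{\kappa_wx}{1+10x/9}\le\kappa_w\{1-\hat K(t)\}.$$

Lemma 2.1 gives (3.6). Lemmas 2.2(b) and 2.3 then give the value of $e(w,\mathcal L)$. ∎

**PROOF OF PROPOSITION 3.1.** Let $f_0$ be the density with $\hat f_0(t)=(1-|t|)_+$. Put $a_k=2^{-k^2}$ and $N_0=0$, and define recursively

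$$T_k=k(N_{k-1}+1)/a_k,\qquad n_k=\lceil k^2T_k/a_k^2\rceil,\qquad N_k=kn_k.$$

Let

$$f(x)=f_0(x)\Big\{1+\sum_{k\ge1}a_k\cos N_kx\Big\},\qquad K_k(x)=T_kf_0(T_kx)\sum_{|l|<k}\Big(1-\frac{|l|}k\Big)e^{ilN_kx}.$$

Both are bounded continuous even densities, since $\sum a_k<1$, the last sum is a Fejér polynomial, and $N_k\ge4T_k$. The function $\hat f$ consists of $\hat f_0$ and of disjoint translates of $a_k\hat f_0/2$ centred at $\pm N_k$.

We have $0\le1-\hat K_k\le1$ everywhere. Moreover, $1-\hat K_k(t)\le a_k/k$ for $|t|\le N_{k-1}+1$, and $1-\hat K_k(t)\le2/k$ within distance one of $\pm N_k$. Also $\|K_k\|^2=O(kT_k)$ and $\sum_{l>k}a_l^2=o(a_k^2)$. By (2.4),

$$\mathrm{MISE}_{n_k}(K_k,f)=o(a_k^2).$$

Now consider $w_h$ at sample size $n_k$. If $|h|\le1/n_k$, its variance is at least $\|w\|^2-\|f\|^2/n_k$. If $|h|>1/n_k$, then $|ht|\ge k-1$ within distance one of $N_k$. By the Riemann–Lebesgue lemma, the squared bias is then at least a fixed positive multiple of $a_k^2$ for large $k$. The ratio in (2.2) therefore tends to zero along $n_k$. ∎
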